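# RelayVR: Linear Speedup with One Message per Worker in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local MixVR attains the optimal statistical error with a number of rounds that does not grow with the sample size $N$. Its guarantee still has each of the $M$ workers send order $M$ messages. We show that one message per worker is enough, with no loss in parallel running time. With $R\ge4$ rounds of $K$ steps, our method, RelayVR, has excess loss
$$O\left(\frac{LD^2}{K^2R^2}+\frac{\sigma_LD^2}{\sqrt K R^2}+\frac{\tilde\sigma D}{\sqrt{MKR}}\right).$$
This improves the two non-statistical terms of Local MixVR by factors of at least $KR$ and $R$. It uses the same oracle, weaker assumptions, and $R$ times fewer messages. We also determine the minimax error for every message budget over protocols with a fixed communication schedule. The dependence on messages is tight up to constants, and the dependence on rounds is tight up to logarithms.

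## 1 Introduction

Parallel training aims for a *linear speedup*: $M$ workers running for $T$ steps should be as accurate as one machine that processes all $N=MT$ samples. The price is communication, which has two measures. One is the number of rounds $R$. The other is the number of messages, or *uploads*, that the workers send.

Minibatch and local methods tie these measures together, because every worker reports in every round. Local MixVR (Dahan et al., 2026) is such a method. With $K=T/R$ steps per round, its main theorem bounds the excess loss by
$$O\left(\frac{LD^2}{KR}+\frac{\tilde\sigma D}{\sqrt K R}+\frac{\tilde\sigma D}{\sqrt{MKR}}\right),\qquad \tilde\sigma=\sigma+\sigma_LD. \tag{1}$$
Let $R_{\min}$ be the number of rounds from which the last, statistical, term dominates. With unit problem constants, (1) gives $R_{\min}=M$, and hence $M^2$ uploads.

**Table 1.** Orders of magnitude for $L=\sigma=\sigma_L=D=1$. The last three columns refer to reaching error $N^{-1/2}$ in time $N/M$.

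| Method | Error beyond $N^{-1/2}$ | $R_{\min}$ | Uploads per worker | Largest $M$ |
|---|---|---|---|---|
| Minibatch accelerated SGD (Lan, 2012) | $\frac1{R^2}$ | $N^{1/4}$ | $N^{1/4}$ | $N^{3/4}$ |
| Local MixVR | $\frac1{KR}+\frac1{\sqrt KR}$ | $M$ | $M$ | $N^{1/2}$ |
| RelayVR, Theorem 2.2 | $\frac1{K^2R^2}+\frac1{\sqrt KR^2}$ | $M^{1/3}$ | **1** | $N^{3/4}$ |
| RelayVR with convex samples, Theorem 2.3 | $\frac1{KR^2}$ | $\log\log M+\frac M{\sqrt N}$ | **1** | $N^{3/4}$ |

One upload per worker is easy if time is ignored, since the workers can pass an iterate along a line. The difficulty is to keep the speedup. Many workers must then compute for a constant fraction of the whole run, so their gradients are very stale on arrival. RelayVR makes these gradients usable through three mechanisms:

- **Accelerated stages.** Each outer step is carried out by one worker, and its estimation error is absorbed into the objective as a linear term.
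- **Pipelined teams.** A few large, slow teams estimate gradients at old points. Many small, fast teams bring these estimates up to date.
- **Center mixing.** The proximal center has one component for each time scale, which limits how far a reused error can push the iterates.

**Our Contributions:**

- **One upload per worker.** We improve (1) while each worker receives at most one message and sends at most one message (Theorem 2.2). The bound has no logarithmic factors, and the sample losses may be nonconvex.
- **Fewer rounds for convex samples.** Under the exact assumptions of Local MixVR, one upload per worker is compatible with $O(\log\log M+M/\sqrt N)$ rounds (Theorem 2.3).
- **The exact cost of messages.** For $q$ uploads per worker we prove matching upper and lower bounds. Reaching the sharper error $\sigma D/\sqrt N$ takes $q=\Theta(1+(\sigma_LD/\sigma)^{2/3})$ uploads (Theorem 3.1).

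**Related Work.** One-shot averaging also uses a single upload, but its optimality relies on quadratic structure (Woodworth et al., 2020) or on strong convexity with higher-order smoothness (Zhang et al., 2013).

The closest earlier work is distributed SVRG (Lee et al., 2017; see also Wang et al., 2017). On regularized empirical risk with condition number $\sqrt N$, it attains a linear speedup with $O(1/\delta)$ rounds and uploads per worker when $M\le N^{1/2-\delta}$. Logarithmic factors appear near $M=\sqrt N$, and its runtime bounds lose the linear speedup beyond that point. Under interpolation, Novoselov et al. (2026) obtain a term $1/(KR^2)$, up to a logarithm, using stored samples and uploads in every round. Client sampling under similarity reduces the total number of messages (Khaled and Jin, 2023), but it visits clients sequentially. What is new here is optimal error and parallel time with one message per worker, together with the tight dependence on the message budget.

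Several of our tools are borrowed:

- The local routine combines accelerated SGD (Lan, 2012), the SVRG estimator (Johnson and Zhang, 2013), and the two-output guarantee of gradient sliding (Lan, 2016).
- Nested gradient differences follow Zhou et al. (2018). The slow motion of averaged iterates, which Local MixVR also uses, follows Cutkosky (2019).
- Zhang and Jaillet (2025) mix proximal centers across time scales in a deterministic primal-dual method.
- Theorem 2.3 uses the variance cancellation of Allen-Zhu (2017) and weights modeled on those of Song et al. (2020).
- The lower bound uses the graph view of Woodworth et al. (2018), a smoothed function of Nemirovski (1994) as in Diakonikolas and Guzmán (2020), and Bernoulli masking of losses as in Novoselov et al. (2026). Its new step bounds progress by the number of uploads.

**Settings.** We minimize $f(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$, using $M$ workers and a server without data. There are $R$ rounds of $K$ steps, with $T=KR$ and $N=MT$. In one step, a worker may choose two points, draw a fresh $z$, and evaluate the unbiased gradient $\nabla f(\cdot;z)$ at both points. This is the oracle of Local MixVR. Messages are exchanged only at round boundaries, on a schedule fixed in advance. The server outputs $x_{\rm out}$, and $\Delta=\mathbb Ef(x_{\rm out})-\min f$.

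**Assumptions.** The constants $L,D,\sigma>0$ and $\sigma_L\in[0,L]$ are known. Write $\xi(x;z)=\nabla f(x;z)-\nabla f(x)$. For all $x,y$:

- **(A1)** $f$ is convex and $L$-smooth, with a minimizer satisfying $\|x^\star-x_0\|\le D$.
- **(A2)** $\mathbb E\|\xi(x;z)\|^2\le\sigma^2$.
- **(A3)** $\mathbb E\|\xi(x;z)-\xi(y;z)\|^2\le\sigma_L^2\|x-y\|^2$.

Dahan et al. (2026) also require every $f(\cdot;z)$ to be convex and $L$-smooth. We need this only in Theorem 2.3.

**Notation:** Norms are Euclidean, $\mathcal X$ is the closed ball of radius $D$ around $x_0$, and $\lesssim$ hides absolute constants. We set
$$\chi=(\sigma_LD/\sigma)^{2/3}.$$

## 2 RelayVR

The method is built from subproblems of a single form. A *task* is a function
$$h(v)=\tfrac\mu\nu f(w+\nu v)+(\text{an affine function of }v),\qquad \mu,\nu>0,\quad\mu\nu\le1.$$
The triple $(\mu,\nu,w)$ is known, while the affine part may be unknown. One step yields
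$$\delta_h(v,v';z)=\mu\left[\nabla f(w+\nu v;z)-\nabla f(w+\nu v';z)\right],$$
which is an unbiased estimate of $\nabla h(v)-\nabla h(v')$.

A *$(\lambda,\kappa)$-solver* receives a task $h$, a center $c\in\mathcal X$, and the exact vector $\nabla h(c)$. Using fresh samples, it returns $\bar v,v^+\in\mathcal X$ such that, for every $u\in\mathcal X$,
$$\mathbb Eh(\bar v)-h(u)\le\lambda\,\mathbb E\left[\|u-c\|^2-\|u-v^+\|^2-\kappa\|\bar v-c\|^2\right].\tag2$$

**I. Accelerated Stages.** Fix positive weights $a_r$ with partial sums $A_r$, where $A_0=0$ and $a_r^2\le A_r$. Stage $r$ for a task $h$ starts from an average $\bar x_{r-1}$, a center $c_r$, and an anchor $o_r$, all in $\mathcal X$. Except in Theorem 2.3, we use
$$a_r=r/2,\qquad A_r=r(r+1)/4,\qquad o_r=c_r.$$
Let $\Phi_r(v)=(A_{r-1}\bar x_{r-1}+a_rv)/A_r$ and $y_r=\Phi_r(o_r)$. Given an estimate $g_r=\nabla h(y_r)+e_r$, define
$$h_r(v)=A_rh(\Phi_r(v))+a_r\langle e_r,v\rangle.$$
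This is again a task (Appendix A). Although $e_r$ is unknown, the gradient $\nabla h_r(o_r)=a_rg_r$ is known exactly. The stage runs a solver on $(h_r,c_r)$, obtains $(\bar v_r,v_r^+)$, and sets $\bar x_r=\Phi_r(\bar v_r)$.

The basic solver runs on one worker, called a *leader*, for one round.

> **Algorithm 1: Leader.** Input: task $h$, center $c$, anchor $o$, the vector $\nabla h(o)$, and $\lambda>0$.
>
> Set $\beta_k=\frac{2k}{K(K+1)}$, $S_k=\sum_{j\le k}\beta_j$, and $v_0=\bar v_0=c$. For $k=1,\dots,K$:
> 1. $\hat v_k=(S_{k-1}\bar v_{k-1}+\beta_kv_{k-1})/S_k$.
> 2. $G_k=\nabla h(o)+\delta_h(\hat v_k,o;z_k)$, with $z_k$ fresh.
> 3. $v_k=\mathrm{proj}_{\mathcal X}\big(c-\frac1{\lambda(1+S_k)}\sum_{j\le k}\beta_jG_j\big)$.
> 4. $\bar v_k=(S_{k-1}\bar v_{k-1}+\beta_kv_k)/S_k$.
>
> Upload $(\bar v_K,v_K)$.

**II. Pipelined Teams.** We now build a stronger solver for $(h,c)$ from $n=2^H$ stages. Stage $r$ occupies rounds $2r-1$ and $2r$, and its leader works in round $2r$.

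For each level $\ell=0,\dots,H$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^\ell$. Let $b_\ell(r)$ be the first stage of the block containing $r$, and put
$$s_\ell(r)=b_\ell(r)-\lfloor2^{\ell-1}\rfloor,\qquad\omega_\ell=(2^\ell/n)^{1/3}.$$
We set $y_s=c$ for $s\le1$. Thus $y_{s_0(r)}=y_r$ and $y_{s_H(r)}=c$.

Fix $B>0$. For $\ell<H$, the indices $b=b_\ell(r)$, $s=s_\ell(r)$ and $s'=s_{\ell+1}(r)$ are constant on each level-$\ell$ block, and $s'<s\le b$.

- If $b=1$, then $y_s=y_{s'}=c$, and we set $\bar\delta_{\ell,r}=0$.
- Otherwise the block gets its own team of $\lceil B\omega_\ell^4\rceil$ new workers. Each member averages $2^\ell K$ fresh copies of $\delta_h(y_s,y_{s'};z)$ and uploads once, at the end of round $2b-1$. The team average $\bar\delta_{\ell,r}$ is used throughout the block.

The schedule is feasible. Both points are known after round $2s-2$, which leaves the team $2(b-s)+1\ge2^\ell$ rounds. The estimate for stage $r$ is
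$$g_r=\nabla h(c)+\sum_{\ell<H}\bar\delta_{\ell,r}.\tag3$$

**III. Center Mixing.** A team's error is reused for a whole block, so the iterates become correlated with it. To control this, we tie them to a point that is fixed before the error arrives.

Let $c_{\ell,r}$ be the mean of $v_j^+$ over the level-$\ell$ block preceding the block of $r$. In the first block, $c_{\ell,r}=c$. Let $c_{\ell,n+1}$ be the mean over the last block. Define
$$c_r=\sum_{\ell=0}^H\theta_\ell c_{\ell,r},\qquad\theta_\ell=\omega_\ell2^{-\ell-1}\ \ (\ell\ge1),\qquad\theta_0=1-\sum_{\ell\ge1}\theta_\ell.\tag4$$
Summing geometric series gives
$$\sum_{\ell<H}\omega_\ell\le4,\qquad\theta_\ell\ge\omega_\ell2^{-\ell-1}\ \ (0\le\ell\le H),\qquad W:=\sum_{\ell=0}^H2^\ell\theta_\ell\le4.\tag5$$

> **Algorithm 2: Relay.** Input: task $h$, center $c$, the vector $\nabla h(c)$, and $n,B,\lambda$.
> 1. Set $\bar x_0=c$.
> 2. For $r=1,\dots,n$, run stage $r$ with center (4) and estimate (3). A new leader solves it by Algorithm 1 with parameter $\lambda$.
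> 3. Return $\bar x_n$ and $x^+=W^{-1}\sum_\ell2^\ell\theta_\ell c_{\ell,n+1}$.

**Lemma 2.1 (Relay solver).** *Algorithm 2 takes $2n$ rounds and uses at most $3n+4B$ workers, each of which uploads once. With $\lambda=\Lambda A_n/W$, it is a $(\Lambda,\frac1{256})$-solver whenever*
$$\Lambda\ge\Lambda_0(n,B,K):=\frac{16}{n^2}\max\left\{\frac{8L}{K^2},\ \frac{7\sigma_L}{\sqrt K},\ \frac{1100\,\sigma_Ln^{3/2}}{\sqrt{BK}}\right\}.$$

*Remark.* The last term is of order $\sigma_L/\sqrt{BKn}$, which is the noise level of $B$ workers sampling throughout the run. Both the cost of level $\ell$ (up to rounding) and its error bound are proportional to $\omega_\ell$. This is why no logarithm appears.

**RelayVR.** The full method runs stages for $f$ itself, with Algorithm 2 as the solver. We call these outer stages *epochs*.

> **Algorithm 3: RelayVR.** Input: $x_0$ and an upload budget $q$.
> 1. Set $J=\max\{1,\lceil\chi\rceil\}$ and $P=\min\{M,\lfloor qM/J\rfloor\}$. If $P<12$ or $R<4J$, return the result of $T$ steps of accelerated SGD on one worker.
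> 2. Let $n$ be the largest power of two not exceeding $\min\{R/(4J),P/12\}$. Merge rounds into long rounds of $K'=K\lfloor R/(4nJ)\rfloor$ steps.
> 3. Set $B=P/16$, $N_0=2nK'\lceil P/2\rceil$, and $\Lambda=\max\{\Lambda_0(n,B,K'),\,4\sigma J^{3/2}/(D\sqrt{N_0})\}$.
> 4. Set $\bar x_0=v_0^+=x_0$. For $j=1,\dots,J$, take the next $P$ workers in cyclic order and run stage $j$ for $f$ with center $c_j=v_{j-1}^+$:
>    - For $2n$ long rounds, $\lceil P/2\rceil$ workers compute gradients at $y_j$. Each uploads its average, and $g_j$ is the mean of all $N_0$ gradients.
>    - For $2n$ more long rounds, the remaining workers run the $(\Lambda,\frac1{256})$-solver of Lemma 2.1.
> 5. Return $\bar x_J$.

**Theorem 2.2.** *Assume (A1)–(A3). Let $M,K,q\ge1$ and $R\ge4$ be integers. In RelayVR, every worker receives at most $q$ messages and sends at most $q$ messages, each consisting of $O(1)$ vectors. The output satisfies*
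$$\Delta\lesssim\frac{LD^2}{K^2R^2}+\frac{\sigma_LD^2}{\sqrt KR^2}+\frac{\sigma D}{\sqrt{MKR}}\sqrt{1+\frac\chi q}.\tag6$$
*In particular, with one upload per worker,*
$$\Delta\lesssim\frac{LD^2}{K^2R^2}+\frac{\sigma_LD^2}{\sqrt KR^2}+\frac{\tilde\sigma D}{\sqrt{MKR}}.\tag7$$

*Remark.* Each term of (7) is at most the corresponding term of (1). For $R\le3$, a single worker already attains (1). Once $R\ge M^{1/3}$, the bound becomes $O(LD^2/T^2+\tilde\sigma D/\sqrt N)$. With $\tilde\sigma$ in place of $\sigma$, this is the rate of accelerated SGD when all workers synchronize after every step.

**Theorem 2.3.** *Assume also that every $f(\cdot;z)$ is convex and $L$-smooth. Let $\rho\ge2$ and $R\ge16\lceil\log_2(4+2\log_\rho M)\rceil$. Then the variant of RelayVR in Appendix E uses at most one upload per worker and satisfies*
$$\Delta\lesssim\frac{\rho LD^2}{KR^2}+\frac{\tilde\sigma D}{\sqrt{MKR}}.$$

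*Remark.* The choice $\rho=2$ gives the last row of Table 1. With unit constants and $M\le N^{1/2-\delta}$, the choice $\rho=2+\sqrt N/M$ shows that $O(\log(2/\delta))$ rounds suffice.

## 3 Optimality

The lower bound allows randomization, messages of any size, arbitrary computation, and free broadcasts from the server.

**Theorem 3.1.** *Let $q\ge1$ and $\sigma\le LD\sqrt N$, and let $d$ be sufficiently large. For every protocol with a fixed schedule of at most $qM$ uploads in total, there is an instance satisfying (A1)–(A3) on which*
$$\Delta\gtrsim\frac{LD^2}{T^2}+\min\left\{\frac{\sigma D}{\sqrt T},\ \frac{\sigma_LD^2}{\sqrt KR^2\ln^{3/2}(eM)}+\frac{\sigma D}{\sqrt N}\sqrt{1+\frac\chi q}\right\}.$$

*Remark.* For $R\ge4$, the better of RelayVR and a single worker matches this bound, except for the logarithm in one term. In particular, for large $M$, error $O(\sigma D/\sqrt N)$ requires $q=\Omega(\chi)$, however many rounds are available. The hard sample losses are convex and smooth, but their individual smoothness constants may exceed $L$. There is therefore no conflict with Theorem 2.3.

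## 4 Conclusions and Future Work

Under the oracle of Local MixVR, each worker needs to send only one message, regardless of $N$ and $M$. Our results are theoretical: the problem parameters are assumed known, and the constants have not been optimized. Open problems include closing the logarithmic gap in rounds, handling data-dependent upload schedules, and finding the exact trade-off when every sample loss is convex and $L$-smooth.

## A Implications of the Smoothness Assumption

Since $\mu\nu\le1$, every task is convex and $L$-smooth. By (A3),
$$\mathbb E\|\delta_h(v,v';z)-\nabla h(v)+\nabla h(v')\|^2\le(\mu\nu\sigma_L)^2\|v-v'\|^2.\tag8$$
The function $h_r$ has the form of a task with $\mu_r=\mu a_r$, $\nu_r=\nu a_r/A_r$ and $w_r=w+\nu A_{r-1}\bar x_{r-1}/A_r$. The condition $a_r^2\le A_r$ gives $\mu_r\nu_r\le1$. All iterates are projections onto $\mathcal X$ or convex combinations of points of $\mathcal X$, so they lie in $\mathcal X$.

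Let $\mathcal B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. When the sample losses are convex and $L$-smooth, applying Theorem 2.1.5 of Nesterov (2004) to each of them and averaging gives
$$\mathbb E\|\nabla f(x;z)-\nabla f(y;z)\|^2\le2L\,\mathcal B(x,y).\tag9$$

## B Auxiliary Inequalities

For Algorithm 1, write
$$\tilde h_k(v)=h(\hat v_k)+\langle\nabla h(\hat v_k),v-\hat v_k\rangle,\qquad\xi_k=G_k-\nabla h(\hat v_k),\qquad Q=\sum_k\beta_k\|v_k-c\|^2.$$
Note that $S_K=1$, $\beta_k\le2/K$ and $\beta_k^2/S_k\le4/K^2$.

**Lemma B.1.** *Let $\lambda\ge8L/K^2$, and let the $G_k$ be any conditionally unbiased estimates of $\nabla h(\hat v_k)$ with finite variance. For every $u\in\mathcal X$,*
$$\mathbb Eh(\bar v_K)\le\mathbb E\Big[\sum_k\beta_k\tilde h_k(u)+\lambda\|u-c\|^2-\lambda\|u-v_K\|^2-\frac\lambda2Q+\frac1\lambda\sum_k\beta_k^2\|\xi_k\|^2\Big].$$

*Proof.* The point $v_k$ minimizes over $\mathcal X$ the function
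$$\Psi_k(v)=\sum_{j\le k}\beta_j\langle G_j,v\rangle+\tfrac{\lambda(1+S_k)}2\|v-c\|^2.$$
Strong convexity gives $\Psi_K(v_K)\le\Psi_K(u)-\lambda\|u-v_K\|^2$ and
$$\Psi_k(v_k)-\Psi_{k-1}(v_{k-1})\ge\beta_k\langle G_k,v_k\rangle+\tfrac{\lambda\beta_k}2\|v_k-c\|^2+\tfrac\lambda2\|v_k-v_{k-1}\|^2.$$
Summing over $k$, with $\Psi_0(v_0)=0$,
$$\sum_k\beta_k\langle G_k,v_k-u\rangle\le\lambda\|u-c\|^2-\lambda\|u-v_K\|^2-\frac\lambda2Q-\frac\lambda2\sum_k\|v_k-v_{k-1}\|^2.\tag{10}$$
We have $\bar v_k-\hat v_k=(\beta_k/S_k)(v_k-v_{k-1})$ and $L\beta_k^2/(2S_k)\le\lambda/4$. Smoothness and convexity therefore give
$$S_kh(\bar v_k)\le S_{k-1}h(\bar v_{k-1})+\beta_k\tilde h_k(v_k)+\tfrac\lambda4\|v_k-v_{k-1}\|^2.$$
By Young's inequality,
$$\beta_k\tilde h_k(v_k)\le\beta_k\tilde h_k(u)+\beta_k\langle G_k,v_k-u\rangle-\beta_k\langle\xi_k,v_{k-1}-u\rangle+\tfrac{\beta_k^2}\lambda\|\xi_k\|^2+\tfrac\lambda4\|v_k-v_{k-1}\|^2.$$
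The third term has mean zero. Sum the last two displays over $k$ and apply (10). ∎

**Lemma B.2.** *If $o=c$ and $\lambda\ge\max\{8L/K^2,\,7\mu\nu\sigma_L/\sqrt K\}$, then Algorithm 1 satisfies (2) with $\kappa=1/4$.*

*Proof.* We have $v_0=c$, and $\beta_k\le2\beta_{k-1}$ for $k\ge2$. By Jensen's inequality,
$$S_k\|\hat v_k-c\|^2\le\sum_{j<k}\beta_j\|v_j-c\|^2+\beta_k\|v_{k-1}-c\|^2\le3Q.$$
Hence (8) gives
$$\frac1\lambda\sum_k\beta_k^2\,\mathbb E\|\xi_k\|^2\le\frac{12(\mu\nu\sigma_L)^2}{\lambda K}\mathbb EQ\le\frac\lambda4\mathbb EQ.$$
Apply Lemma B.1, using $\tilde h_k(u)\le h(u)$ and $Q\ge\|\bar v_K-c\|^2$. ∎

**Lemma B.3.** *Suppose that the solver of stage $r$ satisfies (2) conditionally on its input. Fix $u\in\mathcal X$ and put $Y_r=A_r(h(\bar x_r)-h(u))$. Then*
$$\mathbb E[Y_r-Y_{r-1}]\le\mathbb E\left[\lambda\left(\|u-c_r\|^2-\|u-v_r^+\|^2-\kappa\|\bar v_r-c_r\|^2\right)+a_r\langle e_r,u-\bar v_r\rangle\right].\tag{11}$$

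*Proof.* Convexity gives $A_rh(\Phi_r(u))\le A_{r-1}h(\bar x_{r-1})+a_rh(u)$. Therefore
$$h_r(\bar v_r)-h_r(u)\ge Y_r-Y_{r-1}+a_r\langle e_r,\bar v_r-u\rangle.$$
Now apply (2) to $h_r$. ∎

## C Convergence Bounds

Fix the input of Algorithm 2, and define
$$E_r=\sum_{\ell=0}^H\theta_\ell\|\bar v_r-c_{\ell,r}\|^2,\qquad\mathcal E=\sum_{r=1}^n\mathbb EE_r,\qquad V_\ell=\sum_{r=1}^na_r^2\,\mathbb E\|y_{s_\ell(r)}-y_{s_{\ell+1}(r)}\|^2.$$
The next lemma applies to any admissible weights, and to either anchor $o_r=c_r$ or $o_r=\bar x_{r-1}$.

**Lemma C.1.** *Suppose that (11) holds with $\kappa=1/4$ at every stage, and that $V_\ell\le4^\ell V$ for all $\ell<H$, where $V\ge0$. Then*
$$A_n\,\mathbb E[h(\bar x_n)-h(u)]\le\lambda W\,\mathbb E\left[\|u-c\|^2-\|u-x^+\|^2\right]-\frac\lambda8\mathcal E+\frac{16\sigma_L^2n^2V}{\lambda BK}.$$

*Proof.* **Step 1: the distance terms.** For every $v$,
$$\sum_\ell\theta_\ell\|v-c_{\ell,r}\|^2=\|v-c_r\|^2+\sum_\ell\theta_\ell\|c_r-c_{\ell,r}\|^2.\tag{12}$$
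Using this identity at $v=u$ and at $v=\bar v_r$ gives
$$\|u-c_r\|^2-\tfrac14\|\bar v_r-c_r\|^2\le\sum_\ell\theta_\ell\|u-c_{\ell,r}\|^2-\tfrac14E_r.$$
On a level-$\ell$ block starting at $b$, Jensen's inequality gives $\sum_r\|u-v_r^+\|^2\ge2^\ell\|u-c_{\ell,b+2^\ell}\|^2$. The blocks therefore telescope:
$$\sum_{r=1}^n\left(\|u-c_{\ell,r}\|^2-\|u-v_r^+\|^2\right)\le2^\ell\left(\|u-c\|^2-\|u-c_{\ell,n+1}\|^2\right).$$
Multiply by $\theta_\ell$, sum over $\ell$, and apply Jensen's inequality to $x^+$. The distance terms in (11) then sum to at most
$$\lambda W\,\mathbb E\left[\|u-c\|^2-\|u-x^+\|^2\right]-\tfrac\lambda4\mathcal E.$$

**Step 2: the error terms.** By (3), $e_r=\sum_{\ell<H}e_{\ell,r}$, where
$$e_{\ell,r}=\bar\delta_{\ell,r}-\nabla h(y_{s_\ell(r)})+\nabla h(y_{s_{\ell+1}(r)}).$$
Let $\mathcal F_b$ be generated by the samples of the leaders of stages before $b$ and of the teams whose blocks start before $b$. For $b=b_\ell(r)$, both query points and the center $c_{\ell,r}$ are $\mathcal F_b$-measurable. The samples of this block's team are independent of $\mathcal F_b$. Together with (8), this yields
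$$\mathbb E\langle e_{\ell,r},u-c_{\ell,r}\rangle=0,\qquad\sum_ra_r^2\,\mathbb E\|e_{\ell,r}\|^2\le\frac{\sigma_L^2V_\ell}{B\omega_\ell^42^\ell K}.$$
For the remaining part of the inner product,
$$a_r\langle e_{\ell,r},c_{\ell,r}-\bar v_r\rangle\le\frac{\lambda\theta_\ell}8\|\bar v_r-c_{\ell,r}\|^2+\frac{2a_r^2}{\lambda\theta_\ell}\|e_{\ell,r}\|^2.$$
By (5) and $4^\ell=n^2\omega_\ell^6$, the error terms in (11) sum to at most
$$\frac\lambda8\mathcal E+\frac{4\sigma_L^2V}{\lambda BK}\sum_{\ell<H}\frac{4^\ell}{\omega_\ell^5}\le\frac\lambda8\mathcal E+\frac{16\sigma_L^2n^2V}{\lambda BK}.$$
Adding the two steps, with $Y_0=0$, proves the lemma. ∎

## D Error Bound

**Lemma D.1.** *With $a_r=r/2$ and $o_r=c_r$, we have $V_\ell\le4608\cdot4^\ell n\mathcal E$ and $\mathbb E\|\bar x_n-c\|^2\le4\mathcal E$.*

*Proof.* **Step 1: distances from $c$.** We have $c_{H,j}=c$ for $j\le n$, and $\theta_H\ge1/(2n)$. By the definition of $E_j$ and by (12), both $\|\bar v_j-c\|^2$ and $\|c_j-c\|^2$ are at most $2nE_j$. Jensen's inequality gives
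$$\|\bar x_j-c\|^2\le\sum_{i\le j}\frac{a_i}{A_j}\|\bar v_i-c\|^2.$$
For $j=n$ the weights are at most $2/(n+1)$, which proves the second claim.

Since $a_i\sum_{j\ge i}A_j^{-1}\le2$, we also get $\sum_j\|\bar x_j-c\|^2\le2\sum_j\|\bar v_j-c\|^2$. Setting
$$Z_j=\max\{\|\bar v_j-c\|,\|c_j-c\|,\|\bar x_{j-1}-c\|\},$$
we conclude that $\sum_j\mathbb EZ_j^2\le8n\mathcal E$.

**Step 2: distances between query points.** Fix $r$ and $\ell<H$. Put $\tau=2^\ell$, $s=s_\ell(r)$ and $s'=s_{\ell+1}(r)$, so that $r-3\tau<s'<s\le r$. Let $I_r=\{j\ge1:r-3\tau<j\le r\}$. We claim that
$$a_r^2\|y_s-y_{s'}\|^2\le192\,\tau\sum_{j\in I_r}Z_j^2.\tag{13}$$

*Case $b_{\ell+1}(r)>1$.* Here $s'>\tau$, so $r<4s'$. Each of $\bar x_j-y_j$, $\bar x_j-\bar x_{j-1}$ and $y_j-\bar x_{j-1}$ has norm at most $2(a_j/A_j)Z_j\le4Z_j/j$. Following the path $y_{s'},\bar x_{s'},\dots,\bar x_{s-1},y_s$ gives
$$a_r\|y_s-y_{s'}\|\le\frac r2\cdot\frac4{s'}\sum_{j=s'}^sZ_j\le8\sum_{j\in I_r}Z_j.$$
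Cauchy–Schwarz then gives (13).

*Case $b_{\ell+1}(r)=1$.* Here $y_{s'}=c$ and $r\le2\tau$. If $b_\ell(r)=1$, the left side of (13) vanishes. Otherwise $s>\tau/2$, and $y_s$ is a convex combination of $\bar v_1,\dots,\bar v_{s-1},c_s$ with weights at most $4/\tau$. Since $a_r\le\tau$, the left side is at most $4\tau\sum_{j\le s}Z_j^2$. All these indices lie in $I_r$.

Each $j$ belongs to at most $3\tau$ of the sets $I_r$. Summing (13) over $r$ gives $V_\ell\le576\tau^2\cdot8n\mathcal E$. ∎

*Proof of Lemma 2.1.* Level $\ell$ has $n2^{-\ell}=\omega_\ell^{-3}$ blocks. Counting the $n$ leaders, the number of workers is at most
$$n+\sum_{\ell<H}\left(B\omega_\ell+n2^{-\ell}\right)\le3n+4B.$$
Since $\lambda\ge\Lambda n^2/16$, the parameter $\lambda$ is at least each of the three terms in the maximum defining $\Lambda_0$. Lemmas B.2 and B.3 therefore give (11) with $\kappa=1/4$.

Apply Lemma C.1 with $V=4608n\mathcal E$. Its last term is at most $(73728/1100^2)\lambda\mathcal E\le\lambda\mathcal E/16$. The negative term that remains satisfies
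$$-\frac\lambda{16}\mathcal E\le-\frac\lambda{64}\mathbb E\|\bar x_n-c\|^2\le-\frac{\lambda W}{256}\mathbb E\|\bar x_n-c\|^2.$$
Dividing by $A_n$ gives (2) with parameters $(\Lambda,\frac1{256})$. ∎

## E Loss Bound

*Proof of Theorem 2.2.* **The single-worker case.** Run Algorithm 1 for $T$ steps on $f$, with $c=x_0$, $G_k=\nabla f(\hat v_k;z_k)$ and $\lambda=8L/T^2+\sigma/(D\sqrt T)$. Lemma B.1 gives
$$\Delta\lesssim\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}.$$
The last two terms of (6) equal
$$\frac{\sigma D}{\sqrt T}\left[\Big(\frac\chi R\Big)^{3/2}+\sqrt{\frac{1+\chi/q}M}\right].$$
If $P<12$, then $J\le1+\chi$ gives $(2+\chi/q)/M>1/12$. If $4\le R<4J$, then $\chi>1$ and $R<8\chi$. In both cases the bracket is at least an absolute constant, so (6) holds.

**Resources.** Now let $P\ge12$ and $R\ge4J$. The relay needs at most $3n+4B\le P/2$ workers, so every worker has at most one role in an epoch. Since $JP\le qM$, the cyclic assignment uses each worker at most $q$ times. A role requires one download and one upload, each of $O(1)$ vectors. The $4nJ$ long rounds fit into $R$ rounds. We also have
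$$JnK'\ge\frac T8,\qquad JN_0\ge\frac{PT}8,\qquad Jn\ge\frac{\min\{R,JP\}}{24},\qquad\frac1P\le\frac{3(1+\chi/q)}M.\tag{14}$$

**Error.** Apply (11) to the epochs, with $h=f$ and $u=x^\star$. Given the earlier epochs, $e_j$ has mean zero and second moment at most $\sigma^2/N_0$. Hence
$$\mathbb E\,a_j\langle e_j,x^\star-\bar v_j\rangle=\mathbb E\,a_j\langle e_j,c_j-\bar v_j\rangle\le\frac\Lambda{256}\mathbb E\|\bar v_j-c_j\|^2+\frac{64a_j^2\sigma^2}{\Lambda N_0}.$$
Because $c_{j+1}=v_j^+$, the distances telescope, and
$$\frac{J^2}4\Delta\le\Lambda D^2+\frac{16J^3\sigma^2}{\Lambda N_0}\le2\Lambda D^2.$$
Substituting $\Lambda$ and using (14),
$$\Delta\lesssim\frac{LD^2}{T^2}+\frac{\sigma_LD^2}{(Jn)^{3/2}\sqrt T}+\frac{\sigma_LD^2}{J^{3/2}\sqrt{PT}}+\frac{\sigma D}{\sqrt{PT}}.$$
Since $\sigma_LD\le\sigma J^{3/2}$, the third term is at most the fourth. By the same inequality and (14), the second term is at most a constant times
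$$\frac{\sigma_LD^2}{R^{3/2}\sqrt T}+\frac{\sigma D}{P^{3/2}\sqrt T}.$$
The bound on $1/P$ now gives (6). Finally, (7) follows from $\sigma\sqrt{1+\chi}\le\sigma+\sigma^{2/3}(\sigma_LD)^{1/3}\le2\tilde\sigma$. ∎

*Proof of Theorem 2.3.* If $R\ge M/3$, then (7) already implies the claim, and we use RelayVR unchanged. So assume $R<M/3$, and let $r_0=\lceil\log_2(4+2\log_\rho M)\rceil$.

**The variant.** Run one epoch with $P=M$. Then $R/8<n\le R/4$, $n\ge2r_0$, $K'=K$ and $B=M/16$. The first half of the epoch estimates $\nabla f(x_0)$ with an error $e$ satisfying $\mathbb E\|e\|^2\le8\sigma^2/N$.

Condition on $e$. Run Algorithm 2 on $h=f+\langle e,\cdot\rangle$ with $c=x_0$, and output $\bar x_n$. Use the anchors $o_r=\bar x_{r-1}$, so that $y_r=\bar x_{r-1}$, and the parameters
$$a_1=\frac1{\sqrt M},\qquad a_r^2=\min\{\rho A_{r-1},\max\{1,A_{r-1}\}\}\ \ (r\ge2),\qquad\lambda=\max\left\{\frac{4\rho L}K,\frac{12\sigma_Ln^{3/2}}{\sqrt{BK}}\right\}.$$

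**Step 1: the weights.** They are nondecreasing. They satisfy $a_r^2\le A_r$, because either $a_r\le1$ or $a_r^2\le A_{r-1}$.

Induction from $A_r\ge\min\{1,\sqrt{\rho A_{r-1}}\}$ gives
$$A_r\ge\min\{1,\ \rho^{1-2^{1-r}}M^{-2^{-r}}\},$$
so $A_{r_0}\ge1$. For $r\ge r_0$ we then have $A_{r+1}=A_r+\sqrt{A_r}\ge(\sqrt{A_r}+\frac13)^2$. Hence $A_n\ge n^2/36$.

**Step 2: inequality (11).** Note that $\lambda\ge8L/K^2$. At stage 1, we have $o_1=c_1$ and $\mu_1\nu_1=M^{-1/2}$, so Lemmas B.2 and B.3 apply.

For $r\ge2$, put $\mathcal B_k=\mathcal B(\bar x_{r-1},\Phi_r(\hat v_k))$. Split the tangent of $h$ at $\Phi_r(\hat v_k)$ between the points $\bar x_{r-1}$ and $u$. This shows that the tangent $\tilde h_k$ of $h_r$ satisfies
$$\tilde h_k(u)\le A_{r-1}\big(h(\bar x_{r-1})-\mathcal B_k\big)+a_rh(u)+a_r\langle e_r,u\rangle.$$
By (9), together with $\beta_k\le2/K$ and $a_r^2\le\rho A_{r-1}$,
$$\frac{\beta_k^2}\lambda\mathbb E\|\xi_k\|^2\le\frac{2La_r^2\beta_k^2}\lambda\mathbb E\mathcal B_k\le\beta_kA_{r-1}\mathbb E\mathcal B_k.$$
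The negative $\mathcal B_k$ terms thus cancel the noise in Lemma B.1. With $Q\ge\|\bar v_r-c_r\|^2$, this gives (11) for $\kappa=1/4$.

**Step 3: distances between query points.** For $0\le i<j\le r$, the point $\bar x_j$ is a convex combination of $\bar x_i$, with weight $A_i/A_j$, and a point of $\mathcal X$. Therefore
$$a_r\|\bar x_j-\bar x_i\|\le2Da_r\Big(1-\frac{A_i}{A_r}\Big)\le2D(r-i)\frac{a_r^2}{A_r}\le2D(r-i).$$
For the terms of $V_\ell$ we have $i=\max\{s_{\ell+1}(r)-1,0\}$, so $r-i\le3\cdot2^\ell$. Hence $V_\ell\le4^\ell\cdot36nD^2$.

**Step 4: conclusion.** Lemma C.1 now gives
$$A_n\,\mathbb E[h(\bar x_n)-h(x^\star)]\le4\lambda D^2+\frac{576\sigma_L^2n^3D^2}{\lambda BK}\le8\lambda D^2.$$
Replacing $h$ by $f$ costs at most $2D\|e\|$. Averaging over $e$,
$$\Delta\le\frac{288\lambda D^2}{n^2}+2\sigma D\sqrt{\frac8N}.$$
Substituting $\lambda$ and $n>R/8$ proves the theorem. ∎

## F Lower Bound

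Take $x_0=0$, and let $U=qM$. Say that a step *precedes* a later step if they belong to the same worker, or if the worker of the first uploads between the two. This relation is transitive, and a query can depend only on the answers at preceding steps. We discard steps that are not followed by an upload of their worker, since they cannot affect the output. All remaining steps precede the output.

Mark each step *active* independently with probability $p\in(0,1]$. Let $\Gamma$ be the largest number of active steps in a chain.

**Lemma F.1.** $\ \mathbb E\Gamma\le\min\{pT+\sqrt{2pUT},\ 2pT+R\ln M\}$.

*Proof.* The uploads cut the workers' timelines into at most $U$ segments, each ending in an upload. A chain can move to a new segment only after its current segment has ended. Every chain is therefore contained in a union of suffixes of distinct segments that occupy disjoint time intervals. Their total length is at most $T$.

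Fix $\zeta>0$. For a segment $I$, let
$$X_I=\max_{0\le k\le|I|}\left(\#\{\text{active steps among the last }k\text{ steps of }I\}-(p+\zeta)k\right)\ge0.$$
Then $\Gamma\le(p+\zeta)T+\sum_IX_I$.

We use Kingman's inequality (Kingman, 1962). It states that a random walk started at $0$, whose i.i.d. increments have mean $-\zeta$ and finite variance $v$, has expected supremum at most $v/(2\zeta)$. Hence $\mathbb EX_I\le p/(2\zeta)$. Taking $\zeta=\sqrt{pU/(2T)}$ gives the first bound.

Within one round, a chain stays on one worker. By Jensen's inequality, the maximum of $M$ Binomial$(K,p)$ variables has mean at most $\ln(Me^{(e-1)pK})\le\ln M+2pK$. Summing over the rounds gives the second bound. ∎

**Lemma F.2.** *Let $G>0$, let $n\ge2\mathbb E\Gamma$ be a positive integer, and put $L_0=24Gn^{3/2}/D$. For large $d$, there is an instance with $\Delta\ge GD/(16\sqrt n)$. It satisfies (A1) with smoothness $L_0$, (A2) with variance $\frac{1-p}pG^2$, and (A3) with squared constant $\frac{1-p}pL_0^2$.*

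*Proof.* **Step 1: the instance.** Let $\epsilon=1/(12n^{3/2})$, and draw orthonormal vectors $u_1,\dots,u_n$ uniformly at random. For $1\le k\le n$, define
$$\phi_k(x)=\max\Big\{\|x\|-2,\ \max_{j\le k}\big(\langle u_j,x\rangle-4j\epsilon\big)\Big\},\qquad F_k(x)=\min_w\Big\{\phi_k(w)+\frac{\|w-x\|^2}{2\epsilon}\Big\}.$$
The Moreau envelope $F_k$ is convex, $1$-Lipschitz and $(1/\epsilon)$-smooth. It satisfies $\phi_k-\epsilon/2\le F_k\le\phi_k$ and has the same minimizers as $\phi_k$. Its gradient at $x$ depends only on the values of $\phi_k$ within distance $\epsilon$ of $x$.

Evaluating at $-n^{-1/2}\sum_ju_j$ shows that $\min F_n\le-1/\sqrt n$. The minimizers therefore have norm at most $2$. Set
$$f(x;z)=\frac zp\cdot\frac{GD}2F_n\Big(\frac{2x}D\Big),\qquad z\sim\mathrm{Bernoulli}(p).$$
This instance has the stated constants. A step is active when $z=1$.

**Step 2: good points.** Call $x$ *$k$-good* if $|\langle u_j,x\rangle|\le\epsilon\|x\|/4$ for all $j\ge k$. This property is invariant under scaling. We claim that it implies $\nabla F_n(x)=\nabla F_k(x)$. Let $\|w-x\|\le\epsilon$ and $j>k$.

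- If $\|x\|\le4$, then $\langle u_j,w\rangle-4j\epsilon\le-2\epsilon-4k\epsilon\le\langle u_k,w\rangle-4k\epsilon$.
- If $\|x\|>4$, then $\langle u_j,w\rangle-4j\epsilon\le\|x\|/2-\epsilon\le\|w\|-2$.

In both cases $\phi_n(w)=\phi_k(w)$, which proves the claim.

An $n$-good point also satisfies $F_n(x)\ge-6n\epsilon=-1/(2\sqrt n)$. To see this, use the piece $j=n$ when $\|x\|\le4$, and the norm piece otherwise. So an $n$-good output has excess loss at least $GD/(4\sqrt n)$.

**Step 3: simulation.** Fix the protocol's randomness and all the samples $z$, and suppose that $\Gamma<n$. For a step $t$, let $k(t)$ be the largest number of active steps in a chain strictly preceding $t$. For the output, set $k=\Gamma$.

Simulate the protocol, answering step $t$ with $F_{k(t)+1}$ in place of $F_n$. Inactive steps return zero, and every active predecessor $t'$ of $t$ has $k(t')+1\le k(t)$. By induction, the simulated queries at $t$ depend only on $u_1,\dots,u_{k(t)}$. The same holds for the output.

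Given these vectors, each $u_j$ with $j>k(t)$ is uniform on the unit sphere of their orthogonal complement. For a simulated query or output $x$, Chebyshev's inequality gives
$$\Pr\big(|\langle u_j,x\rangle|>\epsilon\|x\|/4\big)\le\frac{16}{\epsilon^2(d-n)}.$$
Take $d\ge n+32n(2N+1)/\epsilon^2$. By a union bound, with probability at least $1/2$ every simulated point is $(k(t)+1)$-good. On this event, Step 2 and induction on time show that the real and simulated runs coincide. The output is then $n$-good.

Markov's inequality gives $\Pr(\Gamma<n)\ge1/2$. The excess loss, averaged also over $(u_j)$, is thus at least $GD/(16\sqrt n)$. Some fixed choice of $(u_j)$ attains this bound. ∎

*Proof of Theorem 3.1.* We prove four lower bounds. Their maximum is at least a constant times the claimed expression.

**(i) The term $LD^2/T^2$.** Since $\Gamma\le T$, we may apply Lemma F.2 with $p=1$, $n=2T$ and $G=LD/(24n^{3/2})$.

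**(ii) The term $\sigma D/\sqrt N$.** Let $\alpha=\sigma/(2D\sqrt N)\le L$, and take $f(x;z)=\frac\alpha2x_1^2-zx_1$ with $z\sim\mathcal N(\pm\alpha D,\sigma^2)$. The two laws of the $N$ samples have KL divergence $1/2$, and hence total variation distance at most $1/2$. For one of the two signs, the output therefore fails to have that sign in its first coordinate with probability at least $1/4$. This gives $\Delta\ge\alpha D^2/8$.

The remaining two bounds are trivial when $\sigma_L=0$. Otherwise, take
$$G=\sqrt p\,\min\left\{\sigma,\ \frac{\sigma_LD}{24n^{3/2}}\right\}.$$
Then $L_0\le\sqrt p\,\sigma_L\le L$, so (A1)–(A3) hold. Whenever $n\ge2\mathbb E\Gamma$, Lemma F.2 gives
$$\Delta\gtrsim\sigma D\sqrt{p/n}\,\min\{1,(\chi/n)^{3/2}\}.\tag{15}$$

**(iii) The term $\frac{\sigma D}{\sqrt T}\min\{1,\sqrt{\chi/U}\}$.** Let $k=\min\{\chi,U\}$.

- If $k<1$, the bound follows from (ii).
- If $k>T$, it follows from (i), because $LD^2/T^2\ge\sigma D\chi^{3/2}/T^2\ge\sigma D/\sqrt T$.
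- Otherwise take $p=k^2/(UT)\le1$. Lemma F.1 gives $\mathbb E\Gamma\le(1+\sqrt2)k$. With $n=\lceil5k\rceil\le6k$, inequality (15) gives $\Delta\gtrsim\sigma D\sqrt{k/(UT)}$.

**(iv) The term $\frac{\sigma D}{\sqrt T}\min\{1,(\chi/\tilde R)^{3/2}\}$, where $\tilde R=R\ln(eM)$.** If $\tilde R>T$, the bound follows from (i), since $\sigma_L\le L$. Otherwise take $p=\tilde R/T$. Lemma F.1 gives $\mathbb E\Gamma\le3\tilde R$, and (15) with $n=\lceil6\tilde R\rceil$ gives the bound. ∎
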